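# Chernoff-Savage results for Wilks' test with arbitrary marginals and unbalanced alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin and Paindaveine (2008) showed that, for elliptical marginals, a normal-score rank test of multivariate independence dominates Wilks' test in the Pitman sense. We determine the exact range of that result: it holds for all such marginals if and only if the two subvectors perturb each other with equal strength. We then construct exact, block-affine-invariant tests that dominate Wilks' test without this restriction. The domination holds for all marginals with finite nonsingular covariance matrices, with or without densities, and against all square-integrable additive perturbations, linear or not. The gain is explicit, and it cannot be improved when the Fisher informations are finite. In that case Wilks' test is Pitman-admissible if and only if one of the marginals is Gaussian.

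## 1. Introduction

### 1.1. Wilks' test and its rank-based competitors

The classical test of independence between a $p$-vector $X_1$ and a $q$-vector $X_2$ is the Gaussian likelihood ratio test of Wilks [20]. Its competitors are usually compared with it under the local alternatives of Konijn [10]. After standardization, these take the form

$$X_1=Y_1+n^{-1/2}AY_2,\qquad X_2=Y_2+n^{-1/2}B'Y_1, \tag{1.1}$$

where $Y_1,Y_2$ are independent with identity covariance matrices, and $A,B$ are $p\times q$ matrices.

Gieser and Randles [6] and Taskinen, Kankainen and Oja [17] proposed sign and rank tests for elliptical marginals. Hallin and Paindaveine [7] carried the theorems of Chernoff and Savage [3] and Hodges and Lehmann [8] over to this problem. They showed that the asymptotic relative efficiency (ARE) of the van der Waerden test of [17] with respect to Wilks' test is at least one, and they found the smallest ARE of its Wilcoxon version. Deb, Bhattacharya and Sen [5] and Shi, Drton, Hallin and Han [15] obtained bounds of the same type for distribution-free tests based on optimal transport. Oja, Paindaveine and Taskinen [13] studied rank tests in independent component models.

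### 1.2. Chernoff-Savage results without balance

To our knowledge, the available domination results all require smooth densities and linear alternatives that are *balanced*, meaning $A=B$. In [7] balance is implicit in the ARE formula, as we explain in Section 5. It excludes even the regression alternative $B=0$. It is also essential. We show that the infimum of the van der Waerden ARE over elliptical marginals is

$$\gamma(A,B):=1-\frac{(\|A\|-\|B\|)^2}{\|A+B\|^2}, \tag{1.2}$$

where the norms are Frobenius norms, and this is zero when $B=0$. So the existing results do not decide whether Wilks' test is admissible against the whole family (1.1).

Our main result, Proposition 1, gives tests that dominate Wilks' test without balance, linearity, ellipticity or densities. For elliptical marginals with standardized Fisher informations $\iota_1,\iota_2>1$, one of these tests has ARE

$$\frac{\iota_1\iota_2-1}{\iota_1+\iota_2-2}>1 \tag{1.3}$$

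against every alternative (1.1) with $A+B\neq0$. The other has ARE at least

$$\frac{\iota_1\iota_2}{\iota_1+\iota_2-1}>1 \tag{1.4}$$

even when $AY_2$ and $B'Y_1$ are replaced by arbitrary square-integrable functions of $Y_2$ and $Y_1$. Proposition 2 shows that neither guarantee can be improved.

The tests subtract from the sample cross-covariance a *control variate*: a statistic that is correlated with it but is not shifted by the alternatives. Several ingredients are classical. Projection on a tangent space is the basic device of semiparametric theory [1]. Integration by parts is used to estimate scores in [2, 4] and to build kernel control variates in [12]. For $p=q=1$, the value (1.3) can be read off the information matrix of independent component analysis (see [2, 13]). Arguments based on tangent spaces need contiguous alternatives, however, and ours need not be contiguous. We work instead conditionally on the two marginal samples, with a regularization driven by an empirical Lindeberg ratio. This also makes the domination uniform over uniformly square-integrable marginals.

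### 1.3. Outline of the paper

Section 2 introduces the alternatives and the tests. Section 3 proves the domination result, and Section 4 its sharpness. Section 5 returns to elliptical marginals. It gives the exact bounds for the rank tests of [17], and a simple normal-score test that dominates Wilks' test in the model of [7] at all scales. Section 6 contains some final comments.

## 2. Marginals, alternatives and tests

The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert norm, and the operator norm for maps to or from a Hilbert space. For an array $(g_i)$ or $(g_{il})$ with indices in $\{1,\dots,n\}$, $\|g\|_n^2$ is the average of the squared norms of its entries. We put $\Delta(g):=n^{-1/2}\sum_i g_{ii}$. The space $\mathbb R^p\otimes\mathbb R^q$ is identified with the $p\times q$ matrices and with $\mathbb R^{pq}$.

### 2.1. Marginals

All our tests are block-affine invariant. We may therefore take the marginals in the class $\mathcal P_k$ ($k=p,q$) of distributions on $\mathbb R^k$ with mean zero and identity covariance matrix.

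Let $Y\sim P\in\mathcal P_k$. Call $P$ *regular* if it has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\mathbb R^k)$. In that case put $\varphi:=-\nabla f/f$ and $\mathcal I:=\mathrm E[\varphi\varphi']$. Integration by parts gives $\mathrm E[h\varphi]=\mathrm E\nabla h$ for every $C^1$ function $h$ with bounded gradient. In particular, $\mathrm E\varphi=0$ and $\mathrm E[Y\varphi']=I$.

We need a substitute for $\mathcal I$ that exists for every $P$. Let $\mathcal H_k$ be the reproducing kernel Hilbert space of the kernel $e^{-\|x-y\|^2/2}$, with feature map $\Phi$, so that $h(y)=\langle h,\Phi(y)\rangle$. The map $\Phi$ and its first two derivatives are bounded, and $\mathcal H_k$ is dense in $L^2(P)$ [16, Theorem 4.63]. For $h\in\mathcal H_k$, define

$$w_h(y):=h(y)-\mathrm Eh(Y)-y'\mathrm E\nabla h(Y),\qquad \tilde w_h(y):=h(y)-\mathrm Eh(Y)-y'\mathrm E[Yh(Y)].$$

Let $\mathcal W$ and $\widetilde{\mathcal W}$ be the closures of these two linear families in $L^2(P)$. By density, $\widetilde{\mathcal W}$ is the orthogonal complement of the affine functions. Let $r$ be the componentwise projection of $Y$ on $\mathcal W$, and set

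$$K=K(P):=\mathrm E[rr']=\mathrm E[rY'],\qquad 0\preceq K\preceq I.$$

**Lemma 1.** *(i) If $P$ is regular, then $r=Y-\mathcal I^{-1}\varphi(Y)$ and $K=I-\mathcal I^{-1}$. (ii) $K=0$ if and only if $P$ is Gaussian. (iii) If $P$ is spherical, then $K$ is a multiple of $I$.*

*Proof.* (i) The map $h\mapsto h-\mathrm Eh-y'\mathrm E[h\varphi]$ is a bounded projection of $L^2(P)$ onto the orthogonal complement of $1$ and the components of $\varphi$. It sends $h\in\mathcal H_k$ to $w_h$. Hence $\mathcal W$ is that complement, and the formulas follow.

(ii) A Gaussian $P$ has $K=0$ by (i). Conversely, $K=0$ means that $\mathrm E[Yh]=\mathrm E\nabla h$ for all $h\in\mathcal H_k$. Take $h(y)=e^{x'y-\|y\|^2/2}$. Then $M(x):=\mathrm Eh(Y)$ satisfies $2\nabla M=xM$, so $M(x)=M(0)e^{\|x\|^2/4}$. By uniqueness of Laplace transforms, $e^{-\|y\|^2/2}P(dy)$ is proportional to $e^{-\|y\|^2}dy$.

(iii) The space $\mathcal W$ is then invariant under orthogonal transformations, so $K$ commutes with all of them. □

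### 2.2. Local alternatives

Let $(Y_{1i},Y_{2i})$, $i=1,\dots,n$, be i.i.d. with law $P_1\otimes P_2$, where $P_1\in\mathcal P_p$ and $P_2\in\mathcal P_q$. An *additive alternative* is a sequence of models

$$X_{1i}=Y_{1i}+t_nm_1(Y_{2i}),\qquad X_{2i}=Y_{2i}+t_nm_2(Y_{1i}),\qquad \sqrt n\,t_n\to1, \tag{2.1}$$

with $m_1\in L^2(P_2;\mathbb R^p)$ and $m_2\in L^2(P_1;\mathbb R^q)$. We associate with it the matrix

$$\Gamma:=\mathrm E[m_1(Y_2)Y_2']+\mathrm E[Y_1m_2(Y_1)'].$$

The alternative is *linear* if $m_1(y)=Ay$ and $m_2(y)=B'y$, in which case $\Gamma=A+B$. The symbol $\star\in\{\mathrm{add},\mathrm{lin}\}$ indicates the class under consideration.

The generalized Konijn model starts from independent vectors with covariance matrices $\Sigma_1,\Sigma_2$. It mixes them by a matrix with diagonal blocks $(1-\delta/\sqrt n)I$ and off-diagonal blocks $\delta M_1/\sqrt n$ and $\delta M_2/\sqrt n$. Up to a block-affine transformation, this is the linear alternative with

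$$A=\delta\,\Sigma_1^{-1/2}M_1\Sigma_2^{1/2},\qquad B=\delta\,\Sigma_1^{1/2}M_2'\Sigma_2^{-1/2}. \tag{2.2}$$

The model of [7] has $M_1=M_2'=M$.

Fix $\alpha\in(0,1)$. Let $\beta(x)$ be the probability that a noncentral $\chi^2_{pq}$ variable with noncentrality $x$ exceeds $\chi^2_{pq,1-\alpha}$, and let $\beta(\infty)=1$. We shall see that Wilks' test has limiting power $\beta(\|\Gamma\|^2)$. When $\Gamma\ne0$, a test with limiting power $\beta(e\|\Gamma\|^2)$ therefore has ARE $e$.

### 2.3. The tests

Let $S_j$ be the sample covariance matrix of the $X_{ji}$, with divisor $n$, and put

$$Z_{ji}:=S_j^{-1/2}(X_{ji}-\bar X_j),\qquad \xi_{il}:=Z_{1i}\otimes Z_{2l}.$$

Wilks' test $\phi_{\mathcal N}$ rejects when $-n\log\det(I-n^{-1}\Delta(\xi)\Delta(\xi)')>\chi^2_{pq,1-\alpha}$, with $\Delta(\xi)$ read as a matrix.

The empirical versions of $w_h$ and $\tilde w_h$ are represented by

$$W_{ji}:=\Phi(Z_{ji})-\bar\Phi_j-G_jZ_{ji},\qquad \widetilde W_{ji}:=\Phi(Z_{ji})-\bar\Phi_j-H_jZ_{ji},$$

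where $\bar\Phi_j:=\operatorname{ave}_i\Phi(Z_{ji})$, $G_j:=\operatorname{ave}_iD\Phi(Z_{ji})$ and $H_j:=\operatorname{ave}_i\Phi(Z_{ji})Z_{ji}'$. The control variates, which take values in a Hilbert space, are

$$\zeta_{il}:=W_{1i}\otimes W_{2l}\quad(\star=\mathrm{add}),\qquad \zeta_{il}:=\big(W_{1i}\otimes W_{2l},\ \widetilde W_{1i}\otimes\widetilde W_{2l}\big)\quad(\star=\mathrm{lin}).$$

Define a regularization parameter $\lambda\in(0,1)$ by

$$L_{il}:=(1+\|Z_{1i}\|)(1+\|Z_{2l}\|),\qquad \eta^2:=\operatorname{ave}_{i,l}L_{il}^2\min\Big(1,\frac{L_{il}}{\sqrt n}\Big),\qquad \lambda:=\frac1{\log(\mathrm e+1/\eta)}.$$

Now perform a ridge regression of $\xi$ on $\zeta$ over all $n^2$ pairs:

$$\hat\Theta:=(\operatorname{ave}_{i,l}\xi_{il}\zeta_{il}^*)(\operatorname{ave}_{i,l}\zeta_{il}\zeta_{il}^*+\lambda I)^{-1},\qquad \rho_{il}:=\xi_{il}-\hat\Theta\zeta_{il},\qquad \hat V:=\operatorname{ave}_{i,l}\rho_{il}\rho_{il}'.$$

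Formula (3.5) below shows that $\hat V$ is invertible and that $\rho$ can be computed from finite Gram matrices. For a permutation $\pi$, let

$$T_\pi:=\Big\|\hat V^{-1/2}n^{-1/2}\sum_i\rho_{i\pi(i)}\Big\|^2,$$

with $T_\pi:=0$ if $S_1$ or $S_2$ is singular. The test $\phi_\star$ is the level-$\alpha$ permutation test, randomized at the critical value, that rejects when $T_{\mathrm{id}}$ is large among the $T_\pi$.

## 3. Pitman non-admissibility of Wilks' test for arbitrary marginals

Let $(u_{ja})_a$ be an orthonormal basis of eigenvectors of $K(P_j)$, with eigenvalues $\kappa_{ja}\in[0,1]$. With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define

$$v_{\mathrm{add}}(x,y):=1-xy,\qquad v_{\mathrm{lin}}(x,y):=1-\frac{xy}{x+y-xy},$$

$$Q_\star(\Gamma):=\sum_{a=1}^p\sum_{b=1}^q\frac{(u_{1a}'\Gamma u_{2b})^2}{v_\star(\kappa_{1a},\kappa_{2b})}.$$

Clearly $Q_{\mathrm{lin}}(\Gamma)\ge Q_{\mathrm{add}}(\Gamma)\ge\|\Gamma\|^2$.

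**Proposition 1.** *Let $p,q\ge1$ and $\star\in\{\mathrm{add},\mathrm{lin}\}$. The test $\phi_\star$ is block-affine invariant and has size exactly $\alpha$ under every product distribution. Moreover:*

*(i) For all $P_1\in\mathcal P_p$, $P_2\in\mathcal P_q$ and every alternative of class $\star$,*

$$\lim_{n\to\infty}\mathrm E\phi_{\mathcal N}=\beta(\|\Gamma\|^2)\qquad\text{and}\qquad\liminf_{n\to\infty}\mathrm E\phi_\star\ge\beta(Q_\star(\Gamma)).$$

*(ii) The inequality $\liminf_n(\mathrm E\phi_\star-\mathrm E\phi_{\mathcal N})\ge0$ remains true when $P_1,P_2,m_1,m_2$ depend on $n$, provided that $\|Y_1\|^2$ and $\|Y_2\|^2$ are uniformly integrable and the $L^2$ norms of $m_1,m_2$ are bounded.*

By Lemma 1, the gain is strict for some linear alternative whenever neither marginal is Gaussian. If both are also elliptical, it is strict whenever $\Gamma\neq0$.

For regular marginals with $\mathcal I_j=\iota_jI$, we have $\kappa_{ja}=1-1/\iota_j$, and $Q_\star(\Gamma)/\|\Gamma\|^2$ reduces to (1.3) or (1.4). Table 1 gives these values for Student marginals. With $\nu$ degrees of freedom in dimension $k$, one has $\iota=\nu(\nu+k)/\{(\nu-2)(\nu+k+2)\}$.

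**Table 1.** *The efficiencies (1.3) of $\phi_{\mathrm{lin}}$ and, in parentheses, (1.4) of $\phi_{\mathrm{add}}$, for Student marginals with $p=q=2$.*

| $\nu_1\backslash\nu_2$ | 3 | 4 | 6 | 12 |
|---|---|---|---|---|
| 3 | 1.571 (1.398) | 1.348 (1.216) | 1.170 (1.098) | 1.048 (1.026) |
| 4 | | 1.250 (1.125) | 1.143 (1.059) | 1.045 (1.016) |
| 6 | | | 1.100 (1.029) | 1.040 (1.008) |
| 12 | | | | 1.025 (1.002) |

The proof rests on two lemmas. In the first, part (a) is Hoeffding's variance formula [9] applied coordinatewise. Part (b) is Motoo's combinatorial central limit theorem [11] combined with the Cramér–Wold device.

**Lemma 2.** *Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$.*

*(a) For any array $(g_{il})$ in a Hilbert space, $\mathrm E\|\operatorname{ave}_ig_{i\pi(i)}-\operatorname{ave}_{i,l}g_{il}\|^2\le\|g\|_n^2/(n-1)$.*

*(b) Consider a sequence of arrays in $\mathbb R^d$ with zero row and column sums and $\operatorname{ave}_{i,l}g_{il}g_{il}'=I$. If $\operatorname{ave}_{i,l}\|g_{il}\|^2\min(1,\|g_{il}\|/\sqrt n)\to0$, then $n^{-1/2}\sum_ig_{i\pi(i)}$ converges in law to $\mathcal N(0,I)$.*

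A superscript $\circ$ marks a quantity computed from the unperturbed sample $(Y_{1i},Y_{2i})$. Let $\mathcal G$ be the $\sigma$-field generated by the two unordered samples $\{Y_{1i}\}$ and $\{Y_{2i}\}$. Given $\mathcal G$, these samples are paired by a uniform random permutation. In the rest of this section, $C$ denotes constants depending only on $p$ and $q$. Directly from the definitions,

$$\|\xi_{il}\|+\|\zeta_{il}\|\le CL_{il},\qquad \|L\|_n\le C,\qquad \eta\ge n^{-1/4}. \tag{3.1}$$

The arrays $\xi$, $\zeta$ and $\rho$ all have zero row and column sums.

**Lemma 3.** *Under the assumptions of Proposition 1(ii), $\eta^\circ\to0$ in probability, and*

$$\|\xi-\xi^\circ\|_n+\|\zeta-\zeta^\circ\|_n+|\eta-\eta^\circ|=O_P(n^{-1/2}), \tag{3.2}$$

$$\Delta(\xi)=\Delta(\xi^\circ)+\Gamma_n+O_P\big((\eta^\circ)^{2/3}\big),\qquad \Delta(\zeta)=\Delta(\zeta^\circ)+O_P\big((\eta^\circ)^{2/3}\big). \tag{3.3}$$

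*Here $\Gamma_n=O_P(1)$ is $\mathcal G$-measurable. In the setting of Proposition 1(i), $\Gamma_n\to\Gamma$ in probability.*

*Proof. Step 1: the Lindeberg ratio.* Uniform integrability gives $\bar Y_j\to0$ and $S_j^\circ\to I$ in probability. With probability tending to one, therefore, $L_{il}^\circ\le4(1+\|Y_{1i}\|)(1+\|Y_{2l}\|)$ for all $i,l$. By independence, the square of $L_0:=(1+\|Y_1\|)(1+\|Y_2\|)$ is uniformly integrable. Hence $\mathrm E[L_0^2\min(1,L_0/\sqrt n)]\to0$, and $\eta^\circ\to0$ in probability.

Put $\varepsilon:=n^{-1/2}\max_{j,i}(1+\|Z_{ji}^\circ\|)$. One whole row or column of $L^\circ$ is at least $\sqrt n\,\varepsilon$, so $(\eta^\circ)^2\ge\varepsilon^2\min(1,\varepsilon)$. Thus $n^{-1/2}\le\varepsilon\le(\eta^\circ)^{2/3}$ with probability tending to one.

*Step 2: standardization.* Let

$$\mu_{1i}:=\sqrt n\,t_n(S_1^\circ)^{-1/2}\{m_1(Y_{2i})-\operatorname{ave}_lm_1(Y_{2l})\},$$

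and define $\mu_{2i}$ symmetrically. Then $\|\mu_j\|_n=O_P(1)$ and

$$Z_{ji}=S_j^{-1/2}(S_j^\circ)^{1/2}(Z_{ji}^\circ+n^{-1/2}\mu_{ji}).$$

The vectors $Y_1$ and $m_1(Y_2)$ are independent and bounded in $L^2$, so their sample cross-covariance is $O_P(n^{-1/2})$. It follows that $S_1-S_1^\circ=O_P(n^{-1})$, and likewise for $S_2$. Consequently,

$$Z_{ji}=Z_{ji}^\circ+n^{-1/2}\mu_{ji}+\omega_{ji},\qquad \|\omega_j\|_n=O_P(n^{-1}).$$

Since $\Phi$ and $D\Phi$ are bounded and Lipschitz, $\bar\Phi_j$, $G_j$ and $H_j$ differ from their unperturbed versions by $O_P(n^{-1/2})$. This gives the bounds on $\xi$ and $\zeta$ in (3.2), and also $\|L-L^\circ\|_n=O_P(n^{-1/2})$. The function $x\mapsto x\min(1,x/\sqrt n)^{1/2}$ is $3/2$-Lipschitz on $[0,\infty)$, so $|\eta-\eta^\circ|\le\frac32\|L-L^\circ\|_n$. This proves (3.2).

*Step 3: a common expansion.* Let $F(z):=(z,\Phi(z))$, and set

$$F_{ji}:=F(Z_{ji})-\operatorname{ave}_lF(Z_{jl}),\qquad \delta_{ji}:=F(Z_{ji})-F(Z_{ji}^\circ),$$

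$$D_{ji}:=DF(Z_{ji}^\circ),\qquad \bar D_j:=\operatorname{ave}_iD_{ji}.$$

As $\|\delta_j\|_n=O_P(n^{-1/2})$,

$$\Delta(F_1\otimes F_2)-\Delta(F_1^\circ\otimes F_2^\circ)=\sqrt n\operatorname{ave}_i(\delta_{1i}\otimes F_{2i}^\circ+F_{1i}^\circ\otimes\delta_{2i})+O_P(n^{-1/2}).$$

Taylor's formula gives $\|\sqrt n\,\delta_{1i}-D_{1i}\mu_{1i}\|\le C(n^{-1/2}\|\mu_{1i}\|^2+\sqrt n\|\omega_{1i}\|)$. Also $\max_i\|F_{2i}^\circ\|\le C\sqrt n\,\varepsilon$ and $\|F_2^\circ\|_n\le C$. Therefore

$$\sqrt n\operatorname{ave}_i\delta_{1i}\otimes F_{2i}^\circ=\operatorname{ave}_iD_{1i}\mu_{1i}\otimes F_{2i}^\circ+O_P(\varepsilon).$$

Given $\mathcal G$, the operator $D_{1i}$ is a function of $Y_{1i}$, while $(\mu_{1i},F_{2i}^\circ)$ is a function of $Y_{2i}$. Apply Lemma 2(a) conditionally to $g_{il}=D_{1i}\mu_{1l}\otimes F_{2l}^\circ$, for which $\|g\|_n^2\le Cn\varepsilon^2\|\mu_1\|_n^2$. It shows that replacing $D_{1i}$ by $\bar D_1$ costs $O_P(\varepsilon)$. The other term is symmetric, so

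$$\Delta(F_1\otimes F_2)=\Delta(F_1^\circ\otimes F_2^\circ)+\operatorname{ave}_i(\bar D_1\mu_{1i}\otimes F_{2i}^\circ+F_{1i}^\circ\otimes\bar D_2\mu_{2i})+O_P(\varepsilon). \tag{3.4}$$

The first term on the right is $O_P(1)$ by Lemma 2(a), and so is the second by the Cauchy–Schwarz inequality.

*Step 4: the shifts.* The vectors $Z_{ji}$, $W_{ji}$ and $\widetilde W_{ji}$ are the images of $F_{ji}$ under the uniformly bounded operators

$$(z,h)\mapsto z,\qquad (z,h)\mapsto h-G_jz,\qquad (z,h)\mapsto h-H_jz.$$

Apply the corresponding tensor products to (3.4). Replacing $G_j,H_j$ by $G_j^\circ,H_j^\circ$ costs $O_P(n^{-1/2})$.

The first operator turns the average in (3.4) into

$$\Gamma_n:=\operatorname{ave}_i(\mu_{1i}\otimes Z_{2i}^\circ+Z_{1i}^\circ\otimes\mu_{2i}).$$

This does not depend on the pairing, and it is $O_P(1)$. For fixed $P_j$ and $m_j$ it converges to $\Gamma$ by the law of large numbers.

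The second operator annihilates the average, because $\bar D_jv=(v,G_j^\circ v)$.

The third is used only for linear alternatives. There $\mu_{1i}=A_nZ_{2i}^\circ$ and $\mu_{2i}=B_n'Z_{1i}^\circ$, for matrices $A_n,B_n$ not depending on $i$. Since $\operatorname{ave}_i\widetilde W_{ji}^\circ Z_{ji}^{\circ\prime}=0$, the average is annihilated again. This proves (3.3). □

*Proof of Proposition 1.* A block-affine transformation acts orthogonally on each sample $(Z_{ji})_i$, hence unitarily on $(W_{ji})_i$ and $(\widetilde W_{ji})_i$. It therefore leaves every $T_\pi$ unchanged. Reordering the second sample only permutes the columns of $\rho$, so $T_\pi$ is the statistic computed from the reordered data. The test thus has exact size $\alpha$.

We now work under the assumptions of (ii), which include those of (i).

*Step 1: variance bounds.* Equip real $n\times n$ arrays with the norm $\|\cdot\|_n$. Let $\mathsf Rh:=(\langle h,\zeta_{il}\rangle)_{i,l}$, so that $\|\mathsf R\|\le C$. For $v\in\mathbb R^{pq}$ we have $\|v'\xi\|_n=\|v\|$ and

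$$v'\rho=\{I-\mathsf R(\mathsf R^*\mathsf R+\lambda I)^{-1}\mathsf R^*\}(v'\xi)=\lambda(\mathsf R\mathsf R^*+\lambda I)^{-1}(v'\xi). \tag{3.5}$$

Together with the definition of $\hat\Theta$, this gives

$$C^{-1}\lambda^2I\preceq\hat V\preceq I,\qquad\|\hat\Theta\|\le C/\lambda. \tag{3.6}$$

*Step 2: permutation limits.* By (3.1) and (3.6), $\|\hat V^{-1/2}\rho_{il}\|\le C\lambda^{-2}L_{il}$. For this array, the Lindeberg average in Lemma 2(b) is at most $C\lambda^{-6}\eta^2$, which tends to zero in probability by Lemma 3. So the permutation critical value converges in probability to $\chi^2_{pq,1-\alpha}$.

The same argument applies to the unperturbed sample. It shows that the conditional law of $N_n^\circ:=(\hat V^\circ)^{-1/2}\Delta(\rho^\circ)$ given $\mathcal G$ converges weakly, in probability, to $\mathcal N(0,I)$.

*Step 3: local powers.* Call a quantity *negligible* if it is $O_P((\eta^\circ)^{2/3}(\lambda^\circ)^{-a})$ for some fixed $a$. Negligible quantities are $o_P(1)$, and they remain negligible when multiplied by a power of $1/\lambda^\circ$.

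By (3.1) and (3.2),

$$|\lambda-\lambda^\circ|\le|1/\lambda-1/\lambda^\circ|\le|\log(\eta/\eta^\circ)|=O_P(n^{-1/4}),$$

which is negligible. The resolvent identity and (3.2) show that $\hat\Theta-\hat\Theta^\circ$ is negligible. So are $\|\rho-\rho^\circ\|_n$ and $\hat V-\hat V^\circ$, and by (3.6) so is $\hat V^{-1/2}-(\hat V^\circ)^{-1/2}$. Since $\Delta(\xi^\circ)$ and $\Delta(\zeta^\circ)$ are $O_P(1)$ by Lemma 2(a), (3.3) yields

$$\hat V^{-1/2}\Delta(\rho)=N_n^\circ+(\hat V^\circ)^{-1/2}\Gamma_n+o_P(1).$$

The middle term is $\mathcal G$-measurable. Weak convergence to a Gaussian law is uniform over convex sets [14], and in particular over balls. Conditioning on $\mathcal G$ therefore gives the first of the two relations

$$\mathrm E\phi_\star=\mathrm E\,\beta\big(\|(\hat V^\circ)^{-1/2}\Gamma_n\|^2\big)+o(1),\qquad \mathrm E\phi_{\mathcal N}=\mathrm E\,\beta(\|\Gamma_n\|^2)+o(1). \tag{3.7}$$

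For the second, note that Wilks' statistic is $\|\Delta(\xi)\|^2+o_P(1)$, and apply the same reasoning with $\xi$ in place of $\hat V^{-1/2}\rho$. As $\hat V^\circ\preceq I$, (3.7) proves (ii). It also gives the limit of $\mathrm E\phi_{\mathcal N}$ in (i).

*Step 4: the gain.* Now fix the marginals and the functions $m_j$. Let $r_j$ be the projection of Section 2.1 for $P_j$. Put $Y_{j,a}:=u_{ja}'Y_j$, $r_{j,a}:=u_{ja}'r_j\in\mathcal W_j$ and $\tilde r_{j,a}:=r_{j,a}-\kappa_{ja}Y_{j,a}\in\widetilde{\mathcal W}_j$. Define a random vector $\psi_\star$ by its coordinates in the basis $(u_{1a}\otimes u_{2b})$:

$$\psi_{\mathrm{add},ab}:=Y_{1,a}Y_{2,b}-r_{1,a}r_{2,b},\qquad \psi_{\mathrm{lin},ab}:=Y_{1,a}Y_{2,b}-\frac{r_{1,a}r_{2,b}-\tilde r_{1,a}\tilde r_{2,b}}{x+y-xy}, \tag{3.8}$$

where $x=\kappa_{1a}$ and $y=\kappa_{2b}$.

For fixed $j$, the pairs $(Y_{j,a},r_{j,a})$ with different indices $a$ are uncorrelated. Moreover,

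$$\mathrm Er_{j,a}^2=\mathrm E[r_{j,a}Y_{j,a}]=\kappa_{ja},\qquad \mathrm E\tilde r_{j,a}^2=\mathrm E[\tilde r_{j,a}r_{j,a}]=\kappa_{ja}(1-\kappa_{ja}).$$

Thus $r_{1,a}r_{2,b}$ has variance $xy$, and the numerator in (3.8) has variance $xy(x+y-xy)$. Both have covariance $xy$ with $Y_{1,a}Y_{2,b}$. It follows that $V_\star:=\operatorname{Cov}(\psi_\star)$ is diagonal in this basis, with entries $v_\star(\kappa_{1a},\kappa_{2b})$.

Let $\zeta(Y_1,Y_2)$ be the population control variate, obtained by replacing $Z$ by $Y$ and averages by expectations. Its continuous linear functionals include all finite sums of products $w_{h_1}(Y_1)w_{h_2}(Y_2)$ and, if $\star=\mathrm{lin}$, of products $\tilde w_{h_1}(Y_1)\tilde w_{h_2}(Y_2)$. Hence $\psi_\star$ is an $L^2$ limit of vectors $Y_1\otimes Y_2-\Theta\zeta(Y_1,Y_2)$ with $\Theta$ a bounded operator. Given $\epsilon>0$, fix such a $\Theta$ for which the covariance matrix of this vector is $\preceq V_\star+\epsilon I$.

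The ridge solution minimizes the penalized sum of squares for every linear combination of the responses. Therefore

$$\hat V^\circ\preceq\operatorname{ave}_{i,l}(\xi_{il}^\circ-\Theta\zeta_{il}^\circ)(\xi_{il}^\circ-\Theta\zeta_{il}^\circ)'+\lambda^\circ\Theta\Theta^*.$$

By the law of large numbers in Hilbert space, $\xi^\circ$ and $\zeta^\circ$ differ from the arrays $Y_{1i}\otimes Y_{2l}$ and $\zeta(Y_{1i},Y_{2l})$ by $o_P(1)$ in $\|\cdot\|_n$. The two-sample law of large numbers and $\lambda^\circ\to0$ now give $\hat V^\circ\preceq V_\star+2\epsilon I$ with probability tending to one. By (3.7),

$$\liminf_n\mathrm E\phi_\star\ge\beta\big(\|(V_\star+2\epsilon I)^{-1/2}\Gamma\|^2\big).$$

Letting $\epsilon\downarrow0$ completes the proof. □

## 4. Sharpness of the efficiency bounds

Call an alternative (2.1) *smooth* if $m_1$ and $m_2$ are $C^1$ with bounded derivatives. Linear alternatives are smooth.

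Fix $(P_1,P_2)$ and a class of alternatives. We say that Wilks' test is *Pitman-admissible* if no sequence of tests with asymptotic level $\alpha$ at $P_1\otimes P_2$ is asymptotically at least as powerful against every member of the class and more powerful against one.

**Proposition 2.** *Let $P_1,P_2$ be regular, and let $\mathcal A_\star$ be the set of smooth alternatives of class $\star$.*

*(i) Under every alternative in $\mathcal A_\star$, $\mathrm E\phi_\star\to\beta(Q_\star(\Gamma))$.*

*(ii) Let $\phi_n$ be any tests, possibly depending on $P_1,P_2$. Suppose that $\limsup\mathrm E\phi_n\le\alpha$ under $P_1\otimes P_2$, and that $\liminf\mathrm E\phi_n\ge\beta(Q_\star(\Gamma))$ throughout $\mathcal A_\star$. Then $\mathrm E|\phi_n-\phi_\star|\to0$ under $P_1\otimes P_2$ and throughout $\mathcal A_\star$.*

*(iii) Wilks' test is Pitman-admissible against $\mathcal A_\star$ if and only if $P_1$ or $P_2$ is Gaussian.*

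We first check that the alternatives are differentiable under these assumptions alone.

**Lemma 4.** *For regular marginals and a smooth alternative, the law of $(Y_1+tm_1(Y_2),\,Y_2+tm_2(Y_1))$ is differentiable in quadratic mean at $t=0$, with score*

$$s_m:=\varphi_1(Y_1)'m_1(Y_2)+\varphi_2(Y_2)'m_2(Y_1).$$

*Proof.* Put $m(y):=(m_1(y_2),m_2(y_1))$, $\Psi_t(y):=y+tm(y)$ and $g(y):=\sqrt{f_1(y_1)f_2(y_2)}$. By independence, $\dot g:=m'\nabla g=-s_mg/2$ lies in $L^2(\mathbb R^{p+q})$.

For small $t>0$, $\Psi_t$ is a diffeomorphism. Since $Dm$ is bounded with zero trace, $\det D\Psi_t=1+O(t^2)$ uniformly. The operators $U_th:=(h\circ\Psi_t)(\det D\Psi_t)^{1/2}$ are unitary on $L^2$. They converge strongly to the identity, as one checks on compactly supported continuous functions. The square root $g_t$ of the perturbed density satisfies $U_tg_t=g$, so

$$\|g_t-g+t\dot g\|_2=\|g-U_tg+tU_t\dot g\|_2.$$

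It therefore suffices to prove that $g\circ\Psi_t-g-t\dot g=o(t)$ in $L^2$.

On $\{\|y\|>1/t\}$ we have $\|\Psi_t(y)\|\ge\|y\|/2$ for small $t$. Finiteness of the second moments makes each of the three terms $o(t)$ in $L^2$ on this set.

On its complement, use the following identity, valid almost everywhere by smooth approximation of $g$:

$$\frac{g\circ\Psi_t-g}{t}=\int_0^1\dot g\circ\Psi_{ut}\,du+\int_0^1(m-m\circ\Psi_{ut})'(\nabla g\circ\Psi_{ut})\,du.$$

The first integral tends to $\dot g$ in $L^2$. For $\|y\|\le1/t$ and $x=\Psi_{ut}(y)$, we have $\|m(y)-m(x)\|\le C\min\{1,t(1+\|x\|)\}$, with $C$ depending on $m$. The squared $L^2$ norm of the second integral over this set is thus at most

$$C'\int\|\nabla g(x)\|^2\min\{1,t(1+\|x\|)\}^2dx,$$

which tends to zero by dominated convergence. Negative $t$ is treated by changing the sign of $m$. □

Smooth alternatives are therefore contiguous, and Le Cam's third lemma applies to them [18, Chapters 6 and 7].

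*Proof of Proposition 2.* Let $\mathcal T$ be the closure in $L^2(P_1\otimes P_2)$ of the linear space of scores $s_m$ arising from $\mathcal A_\star$. We claim that $\psi_\star$ is the componentwise projection of $Y_1\otimes Y_2$ on $\mathcal T$.

The terms subtracted in (3.8) are orthogonal to $\mathcal T$. This follows from $\mathrm E[r_j\varphi_j']=0$ and, for the products $\tilde r_{1,a}\tilde r_{2,b}$ in the linear case, from $\mathrm E[\tilde r_{j,a}Y_j]=0$.

Next, Lemma 1 gives $r_{j,a}=Y_{j,a}-(1-\kappa_{ja})\varphi_{j,a}$, where $\varphi_{j,a}:=u_{ja}'\varphi_j$. Substituting,

$$\psi_{\mathrm{add},ab}=(1-x)\varphi_{1,a}Y_{2,b}+(1-y)r_{1,a}\varphi_{2,b},$$

$$\psi_{\mathrm{lin},ab}=\frac{y(1-x)\varphi_{1,a}Y_{2,b}+x(1-y)Y_{1,a}\varphi_{2,b}}{x+y-xy}.$$

If $x=y=0$, the second formula is replaced by $\psi_{\mathrm{lin},ab}=\varphi_{1,a}Y_{2,b}$. These functions lie in $\mathcal T$; in the additive case this uses the density of smooth compactly supported functions in $L^2(P_1)$. The claim follows, and with it

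$$\mathrm E[\psi_\star s_m]=\mathrm E[(Y_1\otimes Y_2)s_m]=\Gamma.$$

All $\kappa_{ja}$ are less than one, so $V_\star$ is invertible. Let

$$N_n:=n^{-1/2}\sum_iV_\star^{-1/2}\psi_\star(X_{1i},X_{2i}),\qquad \phi_n^0:=\mathbf 1\{\|N_n\|^2>\chi^2_{pq,1-\alpha}\}.$$

By Le Cam's third lemma, $\phi_n^0$ has limiting power $\beta(Q_\star(\Gamma))$ on $\mathcal A_\star$. We show that any sequence $\phi_n$ as in (ii) is asymptotically equivalent to $\phi_n^0$, using Wald's device [19] of averaging power over a sphere.

For a unit vector $\theta$, let $s_\theta:=\theta'V_\star^{-1/2}\psi_\star\in\mathcal T$. Choose a path through $P_1\otimes P_2$ that is differentiable in quadratic mean with score $s_\theta$ [18, Example 25.16]. At parameter $t_n$, consider the $n$-fold products along this path and along a smooth alternative. By the Hellinger bound, their total variation distance has upper limit at most $\|s_\theta-s_m\|_2$. As $s_m\to s_\theta$, we have $\Gamma\to V_\star^{1/2}\theta$ and $Q_\star(\Gamma)\to1$. So the power of $\phi_n$ along the path has lower limit at least $\beta(1)$.

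Take any subsequence along which $(\phi_n,N_n)$ converges in law under the null, say to $(\phi,N)$. Then $N\sim\mathcal N(0,I)$ and $\mathrm E\phi\le\alpha$. Put $\phi^0:=\mathbf 1\{\|N\|>z\}$, where $z^2=\chi^2_{pq,1-\alpha}$. Le Cam's third lemma gives

$$\mathrm E[\phi\,e^{\theta'N-1/2}]\ge\beta(1)=\mathrm E[\phi^0e^{\theta'N-1/2}]\qquad\text{for all unit vectors }\theta.$$

The average of $e^{\theta'N-1/2}$ over the unit sphere is $\Lambda(\|N\|)$ for a strictly increasing positive function $\Lambda$. Hence

$$\mathrm E\big[(\phi-\phi^0)\{\Lambda(\|N\|)-\Lambda(z)\}\big]\ge0.$$

The integrand is nonpositive, so $\phi=\phi^0$ almost surely. Thus $\mathrm E|\phi_n-\phi_n^0|\to0$ under the null, and by contiguity throughout $\mathcal A_\star$. By Proposition 1, this applies in particular to $\phi_\star$. Both (i) and (ii) follow.

If one marginal is Gaussian, then $Q_\star(\Gamma)=\|\Gamma\|^2$. By (i) and (ii), any test asymptotically at least as powerful as Wilks' test then has the same limiting power. If neither is Gaussian, Lemma 1 provides $a,b$ with $\kappa_{1a}\kappa_{2b}>0$. The domination in Proposition 1 is then strict when $A+B=u_{1a}u_{2b}'$. This proves (iii). □

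## 5. Chernoff-Savage and Hodges-Lehmann results for elliptical marginals

### 5.1. Exact bounds for the van der Waerden and Wilcoxon tests

Let $\mathcal S_k$ be the set of regular spherical distributions in $\mathcal P_k$ with positive density. Let $J$ be either the van der Waerden score, that is, the square root of the $\chi^2_k$ quantile function, or the Wilcoxon score $J(u)=\sqrt{3k}\,u$. For $Y\sim P\in\mathcal S_k$, let $\tilde F$ be the distribution function of $\|Y\|$, and put

$$T(y):=J(\tilde F(\|y\|))\frac y{\|y\|},\qquad c:=\frac1k\mathrm E[T(Y)'\varphi(Y)],\qquad d:=\frac1k\mathrm E[T(Y)'Y]>0.$$

By symmetry, $\mathrm E[TT']=I$, $\mathrm E[T\varphi']=cI$ and $\mathrm E[TY']=dI$.

Under the null, the rank statistic of [17] equals $\|n^{-1/2}\sum_iT_1(Y_{1i})T_2(Y_{2i})'\|^2+o_P(1)$. For spherical marginals, so does its center-outward counterpart [15, Lemma 3.1]. Le Cam's third lemma gives the known expression (see [15, 17])

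$$\mathrm{ARE}=\frac{\|c_1d_2A+d_1c_2B\|^2}{\|A+B\|^2}. \tag{5.1}$$

Let $h_k:=\inf_{\mathcal S_k}cd$. For van der Waerden scores, $cd\ge1$ with equality at the Gaussian [7, Lemma 1], so $h_k=1$. For Wilcoxon scores, $h_k$ is positive, and $h_ph_q$ is the Hodges-Lehmann constant expressed through Bessel functions in [7, Lemma 2 and Proposition 2].

**Proposition 3.** *For either score and all $A,B$ with $A+B\neq0$,*

$$\inf_{P_1\in\mathcal S_p,\ P_2\in\mathcal S_q}\mathrm{ARE}=h_ph_q\,\gamma(A,B),$$

*with $\gamma$ given by (1.2). In particular, the van der Waerden ARE is at least one for all such marginals if and only if $\|A\|=\|B\|$.*

*Proof.* With $x=c_1d_2$ and $y=d_1c_2$, the decomposition used in [7] extends to

$$\|xA+yB\|^2=(x\|A\|-y\|B\|)^2+xy\,\gamma(A,B)\|A+B\|^2. \tag{5.2}$$

Since $\gamma\ge0$ and $xy\ge h_ph_q$, the lower bound follows.

For the converse, let $Y\sim P\in\mathcal S_k$ and $0<\sigma\le1$. Let $P_\epsilon$ be the mixture of the laws of $\sigma Y$ and $\bar\sigma Y$ with weights $1-\epsilon$ and $\epsilon$, where $(1-\epsilon)\sigma^2+\epsilon\bar\sigma^2=1$. By convexity of Fisher information, $P_\epsilon\in\mathcal S_k$.

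As $\epsilon\to0$, $T_\epsilon(\sigma Y)\to T(Y)$ almost surely, while

$$(1-\epsilon)\mathrm E\|T_\epsilon(\sigma Y)\|^2+\epsilon\,\mathrm E\|T_\epsilon(\bar\sigma Y)\|^2=k=\mathrm E\|T(Y)\|^2.$$

By Fatou's lemma, the second term tends to zero and the convergence holds in $L^2$. Now

$$kc_\epsilon=\frac{1-\epsilon}{\sigma}\mathrm E[T_\epsilon(\sigma Y)'\varphi(Y)]+\frac\epsilon{\bar\sigma}\mathrm E[T_\epsilon(\bar\sigma Y)'\varphi(Y)],$$

$$kd_\epsilon=(1-\epsilon)\sigma\,\mathrm E[T_\epsilon(\sigma Y)'Y]+\epsilon\bar\sigma\,\mathrm E[T_\epsilon(\bar\sigma Y)'Y].$$

Since $\bar\sigma\ge1$ and $\epsilon\bar\sigma^2\le1$, the Cauchy–Schwarz inequality gives $(c_\epsilon,d_\epsilon)\to(c/\sigma,\sigma d)$.

Applying this to both marginals, we can approach $(tx,y/t)$ for any $t>0$. This preserves the product $xy$ and can make the square in (5.2) arbitrarily small. Starting from marginals with $xy$ close to $h_ph_q$ completes the proof. □

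The two bounds of [7] thus extend from the subspace $A=B$ to the hypersurface $\|A\|=\|B\|$, and no further.

Proposition 3 also clarifies the dependence on scale noticed at the end of Section 4 of [7]. Take $M_1=M_2'=M$ and $\Sigma_j=\sigma_j^2I$ in (2.2). Wilks' noncentrality is then $\delta^2(\sigma_1/\sigma_2+\sigma_2/\sigma_1)^2\|M\|^2$, whereas formula (3.2) of [7] corresponds to the value $4\delta^2\|M\|^2$. The propositions of [7] should therefore be read with $\sigma_1=\sigma_2$. For general scales, their bounds must be multiplied by

$$\gamma=\frac{4\sigma_1^2\sigma_2^2}{(\sigma_1^2+\sigma_2^2)^2},$$

which is $0.64$ when $\sigma_2=2\sigma_1$.

### 5.2. A normal-score test that dominates at all scales

When $M_1=M_2'=M$, (2.2) gives $\operatorname{tr}(A'B)=\delta^2\|M\|^2\ge0$, whatever $\Sigma_1$ and $\Sigma_2$ are. Against such alternatives, and for elliptical marginals, domination can be obtained without any smoothing.

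Let $R_{ji}$ be the rank of $\|Z_{ji}\|$ within the $j$th sample. With van der Waerden scores and $(k_1,k_2)=(p,q)$, put

$$\hat T_{ji}:=J_j\Big(\frac{R_{ji}}{n+1}\Big)\frac{Z_{ji}}{\|Z_{ji}\|},\qquad \hat d_j:=\frac1{k_j}\operatorname{ave}_i\hat T_{ji}'Z_{ji},$$

$$\hat\tau_j:=|\hat d_j^{-2}-1|,\qquad \hat w:=\frac{\hat\tau_2}{\hat\tau_1+\hat\tau_2}.$$

Let $\phi_{\mathrm{ns}}$ reject when

$$\frac n{1+\hat w\hat\tau_1}\Big\|\operatorname{ave}_i\Big\{\frac{\hat w}{\hat d_1}\hat T_{1i}Z_{2i}'+\frac{1-\hat w}{\hat d_2}Z_{1i}\hat T_{2i}'\Big\}\Big\|^2>\chi^2_{pq,1-\alpha}.$$

Write $\tau_j:=d_j^{-2}-1$. Since $T_j(Y_j)$ is standard normal and $\mathrm E\|T_j(Y_j)-Y_j\|^2=2k_j(1-d_j)$, we have $\tau_j\ge0$, with equality only when $P_j$ is Gaussian.

**Proposition 4.** *For $P_1\in\mathcal S_p$ and $P_2\in\mathcal S_q$, the test $\phi_{\mathrm{ns}}$ has asymptotic size $\alpha$. Against every linear alternative with $\operatorname{tr}(A'B)\ge0$ and $A+B\neq0$,*

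$$\mathrm{ARE}(\phi_{\mathrm{ns}}/\phi_{\mathcal N})\ge1+\tau,\qquad\text{where }\tau:=\frac{\tau_1\tau_2}{\tau_1+\tau_2}.$$

*Proof.* Work first under the null, and write $T_{ji}:=T_j(Y_{ji})$. Consistency of the sample moments and the Glivenko–Cantelli theorem give $\hat T_{j1}\to T_{j1}$ in probability. Also,

$$\mathrm E\|\hat T_{j1}\|^2=\operatorname{ave}_iJ_j^2\Big(\frac i{n+1}\Big)\to k_j,$$

so the convergence holds in $L^2$. By exchangeability, $\|\hat T_j-T_j\|_n\to0$ in probability, and hence $\hat d_j\to d_j$.

The array $\hat T_{1i}Z_{2l}'-T_{1i}(Y_{2l}-\bar Y_2)'$ has average zero, and its norm $\|\cdot\|_n$ is $o_P(1)$. Lemma 2(a), applied given $\mathcal G$, and the relation $\sqrt n\,\bar T_1\bar Y_2'=o_P(1)$ show that

$$n^{-1/2}\sum_i\hat T_{1i}Z_{2i}'=n^{-1/2}\sum_iT_{1i}Y_{2i}'+o_P(1).$$

The same holds with the two samples exchanged.

If both marginals are Gaussian, then $T_{ji}=Y_{ji}$ and $\phi_{\mathrm{ns}}$ is asymptotically equivalent to Wilks' test. Otherwise $\hat w\to w:=\tau_2/(\tau_1+\tau_2)$, and $w\tau_1=(1-w)\tau_2=\tau$. The average in the test statistic is then, up to $o_P(n^{-1/2})$, the average of i.i.d. copies of

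$$\Xi:=Y_1Y_2'+w(T_1/d_1-Y_1)Y_2'+(1-w)Y_1(T_2/d_2-Y_2)'.$$

The three terms are uncorrelated, so

$$\operatorname{Cov}(\Xi)=\{1+w^2\tau_1+(1-w)^2\tau_2\}I=(1+\tau)I.$$

This gives the asymptotic size.

By Lemma 4 and Le Cam's third lemma, the shift under the alternative is $\mathrm E[\Xi s_m]=xA+yB$, where

$$x=1+w(c_1/d_1-1),\qquad y=1+(1-w)(c_2/d_2-1).$$

The inequality $c_jd_j\ge1$ gives $c_j/d_j-1\ge\tau_j$, so $x,y\ge1+\tau$. Since $\operatorname{tr}(A'B)\ge0$, the noncentrality $\|xA+yB\|^2/(1+\tau)$ is at least $(1+\tau)\|A+B\|^2$. □

## 6. Final comments

Under balance, one non-Gaussian elliptical marginal is enough for the van der Waerden test to beat Wilks' test. Proposition 2 shows that, when the other marginal is Gaussian, every such gain is paid for by a loss against some other linear alternative. In particular, no test can dominate both Wilks' test against all linear alternatives and the van der Waerden test against the balanced ones, at all marginals.

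When the two marginals are elliptical with the same information, no such trade-off arises. A balanced score has $\mathrm Es_m^2=(\iota_1+\iota_2+2)\|A\|^2$, so Bessel's inequality bounds the van der Waerden ARE by $(\iota_1+\iota_2+2)/4$. For $\iota_1=\iota_2$ this equals (1.3), which $\phi_{\mathrm{lin}}$ attains with or without balance.

All power comparisons in this paper are local and asymptotic. The logarithmic choice of $\lambda$ was made to cover every marginal with finite second moments, and it has not been tuned for finite samples. Proposition 1 requires no regularity, but its sharpness is established here only for marginals with finite Fisher information.
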